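# Kernel Learning with Arbitrary Block Norms: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wrapper algorithms for Multiple Kernel Learning (MKL) repeatedly choose weights for $N$ kernels and train an SVM on the weighted sum. This paper determines how many such SVM calls are needed when the regularizer is an arbitrary absolute norm of the $N$ RKHS norms. A single deterministic wrapper reaches relative error $\varepsilon$ in $\tilde O(\min\{\sqrt{N/\varepsilon},N\})$ calls, for every such norm and every data set, even when the SVMs are solved approximately. Conversely, every deterministic wrapper needs $\Omega(\min\{\sqrt{N/\varepsilon},N\})$ exact calls for hard-margin Variable Sparsity Kernel Learning (VSKL), with the $l_1$ norm within groups and the $l_\infty$ norm across them. Up to logarithmic factors, VSKL is therefore the hardest of all block-norm formulations. Randomized wrappers still need $\Omega(\sqrt N)$ calls at constant error.

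**Keywords:** multiple kernel learning, mixed-norm, wrapper algorithms, oracle complexity, lower bounds

## 1. Introduction

This paper concerns the cost of reducing MKL to single-kernel learning. Many MKL solvers are wrappers: they choose kernel weights, call an SVM solver, and revise the weights (Sonnenburg et al., 2006; Rakotomamonjy et al., 2008; Xu et al., 2008; Kloft et al., 2011). Their natural measure of cost is the number of SVM calls. They usually rely on the squared regularizer being a minimum of weighted Euclidean ones (see Bach et al., 2012).

Aflalo et al. (2011) went beyond this setting. Their VSKL regularizer is sparse within groups of kernels and non-sparse across groups, so its kernel weights are ratios $\lambda_{jk}/\gamma_j$ of a minimizing and a maximizing variable. They bound the number of outer steps of their algorithm, `mirrorVSKL`, for a given absolute error. That bound depends on the spectra of the gram-matrices and on the regularization parameter. Their inner loop has no proved rate, and they leave the effect of approximate solutions open. Their work raises two questions: can every block norm be learned with few SVM calls, and is there an inherent price for mixing sparse and non-sparse regularization?

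The best data-independent bounds we know of come from reweighted least squares. Following Christiano et al. (2011), Ene and Vladu (2019) solve $l_1$ and $l_\infty$ regression with $\tilde O(N^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ weighted solves. Exponents of at most $1/3$ are also known for $l_p$ norms (Adil et al., 2019) and for maxima of Euclidean norms (Manoj and Patel, 2026). Each of these methods is built for its particular norm. Smoothing (Nesterov, 2005) handles general norms in $O(\sqrt N/\varepsilon)$ projections, but it projects arbitrary points, whereas the regularizer of an SVM is centred at the origin. For wrappers with a general norm we know of no bound below the order $N$ given by cutting planes.

We answer both questions. Over all absolute norms, the deterministic worst-case number of SVM calls is
$$\tilde\Theta\big(\min\{\sqrt{N/\varepsilon},\,N\}\big),$$
where the tilde hides powers of $\log(2N/\varepsilon)$.

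The upper bound (Theorem 3.2) is achieved by an algorithm we call `ratioMKL`. It covers mixed norms of any depth as well as overlapping groups. It makes no assumption on the kernels and tolerates SVM duality gaps of order $\varepsilon$. The lower bound (Theorem 4.2) is attained by $\mathbf{VSKL}_\infty$ with one large group and many singleton groups. For this grouping, even randomized wrappers need $\Omega(N^{(2q-1)/(4q-1)})$ calls for $\mathbf{VSKL}_q$ (Theorem 4.3). This exponent exceeds $1/3$ for every $q>1$.

The algorithm joins two classical ideas. On a small, growing set of kernels it acts like the centre-of-gravity method, which rests on an inequality of Grünbaum (1960). On the others it uses a power function with exponent close to one, as in mirror descent (Ben-Tal et al., 2001). The lower bounds use the resisting oracles of Nemirovski and Yudin (1983) and a hidden random chain in the spirit of Woodworth and Srebro (2016). The closest earlier lower bound is that of Klein and Young (2015), whose oracle minimizes weighted linear functions.

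Section 2 states the formulation and the bounds that SVM calls provide. Section 3 develops the algorithm, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2. Block-Norm Kernel Learning Formulation

Let $\phi_{kl}$ be the feature vector of the $l^{th}$ training point under the $k^{th}$ of $N$ kernels, and let $y_l\in\{-1,1\}$ be its label. For $w=(w_1,\dots,w_N)$, let $|w|\in\mathbb R^N_+$ be the vector of RKHS norms $\|w_k\|$. The loss is
$$L(w)=\min_b\ C\sum_l\max\Big(0,\ 1-y_l\Big(\sum_k\langle w_k,\phi_{kl}\rangle-b\Big)\Big),$$
where $C=\infty$ denotes the hard margin.

A norm $\|\cdot\|$ on $\mathbb R^N$ is *absolute* if it depends only on the absolute values of the coordinates. It is then non-decreasing on $\mathbb R^N_+$. Write $\|\cdot\|_*$ for its dual, and put $h=\frac12\|\cdot\|^2$ and $h^*=\frac12\|\cdot\|_*^2$. The problem is
$$J^*=\min_w J(w),\qquad J(w)=h(|w|)+L(w). \tag{1}$$
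The formulation $\mathbf{VSKL}_q$, $1\le q\le\infty$, is the case in which the kernels are partitioned into groups and $\|x\|$ is the $l_{2q}$ norm of the groups' $l_1$ norms.

We assume $0<J^*<\infty$ and $0<\varepsilon\le1$. After rescaling the kernels, every coordinate vector $e_k$ has norm one. Both $\|\cdot\|$ and $\|\cdot\|_*$ then lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Quotients and square roots of vectors, and the product $\circ$, are coordinate-wise.

### 2.1 SVM Calls and Duality

An *SVM call* with weights $\eta>0$ minimizes $\frac12\sum_k\|w_k\|^2/\eta_k+L(w)$. This is the SVM with kernel $\sum_k\eta_kK_k$. The call returns a primal point $w$ and multipliers $\alpha$ with $0\le\alpha_l\le C$ and $\sum_l\alpha_ly_l=0$. We record
$$x=|w|,\qquad \ell=L(w),\qquad g_k=\Big\|\sum_l\alpha_ly_l\phi_{kl}\Big\|,\qquad d=\sum_l\alpha_l .$$
Since $C\max(0,t)\ge\alpha_lt$, the Cauchy-Schwarz inequality gives
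$$L(w')\ge d-\langle g,|w'|\rangle\quad\text{for all }w'. \tag{2}$$
The call has *tolerance* $\delta$ if its duality gap satisfies
$$\frac12\sum_k\Big(\frac{x_k^2}{\eta_k}+\eta_kg_k^2\Big)+\ell-d\le\delta. \tag{3}$$

Our algorithm uses the hinge loss only through (2) and (3). It therefore applies to any non-negative convex loss, because an exact minimizer satisfies both with $g=x/\eta$, $d=\ell+\langle g,x\rangle$ and $\delta=0$.

**Definition 2.1** *A wrapper is an algorithm that knows the norm and $\varepsilon$, and learns about the data only through SVM calls. Its other computation is unrestricted. It succeeds if it outputs $w$ with $J(w)\le(1+\varepsilon)J^*$.*

A method that outputs kernel weights is covered by charging it one final call.

Index the calls made so far by $s$, and define
$$U=\min_{\mu\ge0,\ \sum\mu_s=1}\ h\Big(\sum_s\mu_sx_s\Big)+\sum_s\mu_s\ell_s,\qquad B=\max_{\nu\ge0,\ \sum\nu_s\le1}\ \sum_s\nu_sd_s-h^*\Big(\sum_s\nu_sg_s\Big).$$
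For the minimizing $\mu$, convexity and (2) give $0\le B\le J^*\le J(\sum_s\mu_sw_s)\le U$. The next lemma shows that a large gap $U-B$ always has a witness.

**Lemma 2.1** *There are $x,g\ge0$ with $h(x)\le U$ and $h^*(g)\le U$ such that, for every $s$,*
$$\langle g,x_s\rangle+\langle g_s,x\rangle+\ell_s-d_s\ \ge\ h(x)+h^*(g)+U-B .$$

**Proof** For $v\ge0$ we have $h(v)=\max_{g\ge0}\langle g,v\rangle-h^*(g)$, and every maximizer satisfies $h^*(g)=h(v)$. By the minimax theorem, the function $\sum_s\mu_s(\langle g,x_s\rangle+\ell_s)-h^*(g)$ has a saddle point of value $U$. At this point $h^*(g)=h(\sum_s\mu_sx_s)\le U$, and $\langle g,x_s\rangle+\ell_s\ge U+h^*(g)$ for all $s$.

Likewise, $\sum_s\nu_s(d_s-\langle g_s,x\rangle)+h(x)$ has a saddle point of value $B$. There $d_s-\langle g_s,x\rangle+h(x)\le B$ for all $s$, and the choice $\nu=0$ gives $h(x)\le B$. Combining the two inequalities proves the claim. ■

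## 3. Algorithm for an Arbitrary Norm

A call with weights $\eta$ eliminates every witness $(x,g)$ whose ratio $x/g$ is close to $\eta$. The algorithm therefore takes its weights to be the ratio of a suitably central witness. We first make this precise, and then give two notions of centre.

### 3.1 Phases and Witness Sets

The algorithm works in phases. A phase starts with a gap $\Gamma=U-B>\varepsilon B$, makes calls of tolerance $\Gamma/8$, and ends once the gap is at most $\Gamma/2$.

Within a phase we change units. Objective values are multiplied by $8/\Gamma$ and the vectors $x_s,g_s$ by $\sqrt{8/\Gamma}$, which does not affect the weights. The initial gap is then $8$, the tolerance is $1$, and the initial upper bound $U_0$ lies in $[8,16/\varepsilon]$. Put
$$R=\sqrt{2U_0}+1\in[5,\,7/\sqrt\varepsilon],\qquad \kappa=\frac1{4NR}.$$
The *witness set* $S$ consists of the pairs $z=(x,g)$ with $x,g\ge\kappa\mathbf 1$, $\|x\|\le R$, $\|g\|_*\le R$, and
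$$\langle g,x_s\rangle+\langle g_s,x\rangle+\ell_s-d_s\ge h(x)+h^*(g)+2\quad\text{for all }s. \tag{4}$$
It is a compact convex subset of $[\kappa,R]^{2N}$, and each call can only shrink it.

**Proposition 3.1** *(a) While the phase lasts, $S$ contains a translate of $[0,\kappa]^{2N}$. (b) After a call of this phase with weights $\eta$, every $(x,g)\in S$ satisfies*
$$\big\|x/\sqrt\eta-\sqrt\eta\circ g\big\|_2\ge1 .$$

**Proof** (a) Take the pair from Lemma 2.1, whose two norms are at most $R-1$. Add to it any vector in $[\kappa,2\kappa]^{2N}$. Each norm grows by at most $1/(2R)$, so $h(x)+h^*(g)$ grows by at most $1$. The left side of (4) does not decrease. Since $U-B>4$, the new pair lies in $S$.

(b) Put $u=x/\sqrt\eta$ and $v=\sqrt\eta\circ g$. By (3) and the inequality $ab\le(a^2+b^2)/2$, the left side of (4) for this call is at most $1+\frac12\|u\|_2^2+\frac12\|v\|_2^2$. The right side is at least $\langle u,v\rangle+2$. Hence $\|u-v\|_2^2\ge2$. ■

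### 3.2 A First Choice of Weights

One convex program per call already gives the square-root dependence on $N$.

**Proposition 3.2** *Suppose that each call uses $\eta=\bar x/\bar g$, where $(\bar x,\bar g)$ maximizes the concave function $\Phi(x,g)=\sum_k\sqrt{x_kg_k}$ over $S$. Then the phase makes at most $1+10R^2\sqrt N$ calls.*

**Proof** Let $(x,g)$ remain in $S$ after the call, and define $u,v$ as above. First-order optimality of $(\bar x,\bar g)$ gives $\frac12\sum_k(u_k+v_k)\le\Phi(\bar x,\bar g)$. Therefore
$$\Phi(\bar x,\bar g)-\Phi(x,g)\ge D/2,\qquad\text{where } D=\sum_kD_k,\quad D_k=(\sqrt{u_k}-\sqrt{v_k})^2 .$$
We have $(u_k-v_k)^2=D_k(D_k+4\sqrt{x_kg_k})$. Proposition 3.1(b) thus gives $1\le D(D+4R)$, so $D\ge1/(5R)$. Each call lowers $\max_S\Phi$ by at least $1/(10R)$, while $0\le\Phi\le\sqrt{N\langle x,g\rangle}\le R\sqrt N$ on $S$. ■

### 3.3 The Optimal Choice of Weights

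The last proof loses a factor $R$ on the kernels for which $x_kg_k$ is large. To avoid this loss, we integrate over the coordinates of such kernels and maximize only over the others.

#### 3.3.1 THE POTENTIAL FUNCTION

Set
$$\Lambda=\ln(R/\kappa)>4,\qquad p=1-1/\Lambda,\qquad\beta=3000\,\Lambda^{3/2}.$$
For $t\in[\kappa,R]$, the ratio $t^p/t$ ranges over an interval that contains $1$ and whose endpoints differ by a factor $e$. We use this fact repeatedly.

Let $H$ be a set of kernels, called *heavy*, and write $z_H=(x_k,g_k)_{k\in H}$. For positive coefficients $c=(c_k,c'_k)_{k\notin H}$ define
$$F_c(z)=\sum_{k\notin H}\big(c_kx_k^p+c_k'g_k^p\big),\qquad \psi_c(\zeta)=\max\{F_c(z):z\in S,\ z_H=\zeta\},\qquad \pi_k=\Big(\frac{\beta^2}{c_kc'_k}\Big)^{\Lambda},$$
with $\max\emptyset=-\infty$. The potential is
$$\Psi(S,H)=\min_c\Big\{\ln\int e^{\psi_c(\zeta)}\,\frac{d\zeta}{\kappa^{2|H|}}+\sum_{k\notin H}\pi_k\Big\}. \tag{5}$$
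For $H=\emptyset$ the first term is $\max_SF_c$. By Proposition 3.1(a), $\Psi\ge0$ while the phase lasts.

Fix a minimizer $c$. By strict concavity, the maximum defining $\psi_c(\zeta)$ is attained at a unique point $z(\zeta)$. Draw $\zeta$ with density proportional to $e^{\psi_c}$, and put $Z=(X,G)=z(\zeta)$. Appendix A shows that a minimizer exists and satisfies
$$c_k\,\mathbb EX_k^p=c'_k\,\mathbb EG_k^p=\Lambda\pi_k\qquad(k\notin H). \tag{6}$$
The weights are chosen as follows.

```
Algorithm 1:
  Require: S, H
    repeat
      Compute c, π and the distribution of (X, G) from (5)
      If π_k > 3Λ for some k outside H, add one such k to H
    until H is unchanged
    return H and η = E[X] / E[G]
```

#### 3.3.2 DECREASE OF THE POTENTIAL

**Proposition 3.3** *We have $\Psi(S,\emptyset)\le15\beta R\sqrt N$ and $\Psi(S,\{1,\dots,N\})\le2N\Lambda$. Algorithm 1 never increases $\Psi$.*

**Proof** For $H=\emptyset$ the point $Z$ is not random, and (6) gives $\Psi=(2\Lambda+1)\sum_k\pi_k$. If $\pi_k\ge1/N$, then $\pi_k\ge e^{-\Lambda}$, and (6) yields
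$$\Lambda\pi_k=\beta\,\pi_k^{-1/(2\Lambda)}(X_kG_k)^{p/2}\le e^{3/2}\beta\sqrt{X_kG_k}.$$
Hence $\Psi\le3\Lambda+3e^{3/2}\beta R\sqrt N\le15\beta R\sqrt N$. When all kernels are heavy, $\Psi=\ln(\mathrm{vol}(S)/\kappa^{2N})\le2N\Lambda$.

When $k$ is added to $H$, keep the other coefficients fixed. The new integrand is at most the old one, and the two new variables range within $[\kappa,R]$. The first term of (5) therefore grows by at most $2\Lambda$, while the second loses $\pi_k>3\Lambda$. ■

Now let $\eta$ be the output of Algorithm 1. For a Euclidean unit vector $\Delta$, consider the linear function
$$\varphi(z)=3\,\big\langle\Delta,\ x/\sqrt\eta-\sqrt\eta\circ g\big\rangle .$$
The choice of $\eta$ gives $\mathbb E\varphi(Z)=0$. Call $\zeta$ *stable* if every $z\in S$ with $z_H=\zeta$ and $F_c(z)\ge\psi_c(\zeta)-5$ satisfies $|\varphi(z)-\varphi(z(\zeta))|\le1$.

**Lemma 3.1** *For every unit vector $\Delta$, the random point $\zeta$ is stable with probability at least $0.99$.*

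**Proof** The calculation is given in Appendix A. ■

**Proposition 3.4** *Suppose that a call with the weights of Algorithm 1 shrinks $S$ to $S'$ without ending the phase. Then $\Psi(S',H)\le\Psi(S,H)-1/30$.*

**Proof** By Proposition 3.1(b), the image of $S'$ under $z\mapsto x/\sqrt\eta-\sqrt\eta\circ g$ is a convex set that misses the open unit ball. Hence there is a unit vector $\Delta$ for which $\varphi\ge3$ on $S'$. We claim that
$$\Pr[\varphi(Z)<2]\ge0.05. \tag{7}$$

To prove this, define
$$\psi(\zeta,s)=\max\{F_c(z):z\in S,\ z_H=\zeta,\ \varphi(z)\le s\},\qquad Q(s)=\frac{\int e^{\psi(\zeta,s)}d\zeta}{\int e^{\psi_c(\zeta)}d\zeta}.$$
The function $\psi$ is jointly concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $Q$ is log-concave. Also $Q(s)\ge\Pr[\varphi(Z)\le s]$.

Suppose that (7) fails. For stable $\zeta$ with $\varphi(z(\zeta))\ge2$ we have $\psi(\zeta,0)\le\psi_c(\zeta)-5$. Thus $Q(0)\le0.05+0.01+e^{-5}<0.07$. A median $s_0$ of $\varphi(Z)$ satisfies $s_0\ge2$ and $Q(s_0)\ge1/2$. For $t>0$, log-concavity gives
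$$\Pr[\varphi(Z)\le-t]\le Q(-t)\le Q(0)\Big(\frac{Q(0)}{Q(s_0)}\Big)^{t/s_0}\le0.07\,e^{-t/s_0}.$$
Then $\mathbb E\varphi(Z)\ge s_0/2-0.07s_0>0$, a contradiction. This proves (7).

With probability at least $0.04$, therefore, $\zeta$ is stable and $\varphi(z(\zeta))<2$. For such $\zeta$, replacing $S$ by $S'$ lowers $\psi_c(\zeta)$ by at least $5$. For the same $c$, the integral in (5) is multiplied by at most $1-0.04(1-e^{-5})\le e^{-1/30}$. ■

### 3.4 The ratioMKL Procedure

```
Algorithm 2: ratioMKL
  Require: an absolute norm, ε
    Call the SVM with η = 1, solving it to within a factor 2
    while U > (1 + ε) B
      Γ ← U − B                                   (Start of a phase)
      H ← no kernels or all kernels, whichever gives the smaller Ψ
      repeat
        Update H and compute η                    (Algorithm 1)
        Call the SVM with weights η and tolerance Γ/8
        Update U, B and S
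      until U − B ≤ Γ/2
    return Σ μ_s w_s, for the μ that attains U
```

**Theorem 3.2** *For every absolute norm and every data set, `ratioMKL` succeeds after*
$$O\Big(\min\Big\{\sqrt{N/\varepsilon}\,\log^{5/2}\frac{2N}\varepsilon,\ \ N\log^2\frac{2N}\varepsilon\Big\}\Big)$$
*SVM calls. After the first call, every tolerance it requests is at least $\varepsilon J^*/16$. With the weights of Proposition 3.2 instead, it makes $O(\sqrt N(1/\varepsilon+\log N))$ calls.*

**Proof** On termination $J(w)\le U\le(1+\varepsilon)B\le(1+\varepsilon)J^*$.

The objective of the first call is within a factor $N$ of $J$ in both directions, so the first gap is at most $2N^2J^*$. Each phase starts with $\Gamma>\varepsilon B$, which implies $\Gamma\ge\varepsilon U/2\ge\varepsilon J^*/2$. This gives the bound on the tolerances and shows that there are $O(\log(2N/\varepsilon))$ phases.

By Propositions 3.3 and 3.4, a phase makes at most $1+30\min\{15\beta R\sqrt N,\,2N\Lambda\}$ calls. Here $R\le7/\sqrt\varepsilon$ and $\Lambda=O(\log(2N/\varepsilon))$, which proves the first bound.

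For the last bound, $U\le J^*+\Gamma$ gives $R^2=O(1+J^*/\Gamma)$. The terms $J^*/\Gamma$ at least double from one phase to the next, so they sum to $O(1/\varepsilon)$. ■

## 4. Lower Bounds for VSKL

This section shows that Theorem 3.2 cannot be improved beyond its logarithms. Let $N=2n$; an odd $N$ is handled by adding a zero kernel. The $n$ kernels in a set $\mathcal I$ are singleton groups, and the other $n$ form one group $\mathcal G$. Training points lie in $\mathbb R^N$, the $k^{th}$ kernel is the linear kernel of the $k^{th}$ coordinate, and $C=\infty$.

A finite list $A\subset\mathbb R_+^N$ defines the data set with examples $(a,+1)$ and $(-a,-1)$ for $a\in A$. A vector $w$ is then feasible if and only if $\langle a,w\rangle\ge1$ for all $a\in A$. By the Karush-Kuhn-Tucker conditions, a feasible $w$ solves the SVM with weights $\eta$ if and only if
$$w=\eta\circ a/E\quad\text{and}\quad\langle a,w\rangle=1\qquad\text{for some }a\in\operatorname{conv}A,\ E>0. \tag{8}$$
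The multipliers are the convex coefficients of $a$, divided by $2E$.

Calls are answered exactly, and the wrapper is also shown the points with non-zero multipliers. Zero weights are allowed. If $\eta$ vanishes on all of $\mathcal G$ and at some $i\in\mathcal I$, a fixed example $f_i$ makes every data set below inseparable. Such a call reveals nothing, and we ignore it.

### 4.1 Deterministic Wrappers

For $\mathbf{VSKL}_\infty$ the norms are
$$\|w\|=\max(\|w_{\mathcal I}\|_\infty,\|w_{\mathcal G}\|_1),\qquad\|a\|_*=\|a_{\mathcal I}\|_1+\|a_{\mathcal G}\|_\infty .$$
The adversary needs perturbations that have one large entry and are invisible to all earlier answers.

**Lemma 4.1** *Let $M\ge2$, and let $r$ vectors in $\mathbb R^{n'}$ be given, with $rM<n'$. There is a vector $\xi$ orthogonal to all of them with one entry in $[M-1,M]$, whose other entries lie in $[-1,1]$ and have squares summing to at most $M$.*

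**Proof** Let $V$ have the given vectors as columns. Cohen et al. (2015, Lemma 1) prove that there is a diagonal matrix $W$ with two properties. Its diagonal entries lie in $[0,1]$, and at most $rM$ of them differ from $1$. Moreover, the orthogonal projection $P$ onto the column space of $WV$ has all diagonal entries at most $1/M$.

Choose $i$ with $W_{ii}=1$ and put $\xi=MW(e_i-Pe_i)$. Then $V^\top\xi=0$. The bounds follow from $|P_{il}|\le1/M$ and $\sum_lP_{il}^2=P_{ii}$. ■

**Theorem 4.2** *There is a constant $c>0$ such that, for all $N\ge2$ and $0<\varepsilon\le1$, every deterministic wrapper for hard-margin $\mathbf{VSKL}_\infty$ with the above grouping needs at least $c\min\{\sqrt{N/\varepsilon},N\}$ calls on some data set.*

**Proof** Put
$$\theta=1+\varepsilon,\qquad\sigma=\sqrt{\theta^2-1}\le\sqrt{3\varepsilon},\qquad M=\max\{2,\,1024\,\sigma\sqrt n\},\qquad T=\Big\lfloor\frac n{25M}\Big\rfloor,$$
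and let $f_i=4e_i+\frac18\mathbf 1_{\mathcal G}$ for $i\in\mathcal I$. It suffices to show that $T$ calls are not enough.

The adversary answers the $s^{th}$ call, whose weights are $\eta_s$, with a solution $w_s\ge0$ supported by one new example $a_s\ge0$. It also keeps two positive vectors $\hat w,\hat a$. After $t$ calls the following will hold for all $s,s'\le t$.

- **(a)** The vector $w_s$ is a positive multiple of $\eta_s\circ a_s$, and $\langle a_s,w_s\rangle=1\le\langle a_{s'},w_s\rangle$.
- **(b)** We have $\langle f_i,w_s\rangle\ge1$ for all $i\in\mathcal I$. The vector $a_s$ is at least $1/8$ on $\mathcal G$ and is not identically zero on $\mathcal I$.
- **(c)** We have $\langle a_s,\hat w\rangle\ge\theta$ and $\langle\hat a,w_s\rangle\ge\theta$.
- **(d)** We have $\hat w_{\mathcal I}=\mathbf 1$ and $\hat a_{\mathcal G}=\frac12\mathbf 1$. Each of $\hat w_{\mathcal G}$ and $2\hat a_{\mathcal I}$ is a probability vector $v$ with $\sum_k\ln(nv_k)\ge-tM$.

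By (d), $\|\hat w\|=\|\hat a\|_*=\langle\hat a,\hat w\rangle=1$. Initially both probability vectors are uniform. Let $t<T$, and let $\eta$ be the weights of the next call. We first answer it with the help of a fictitious extra kernel, and then replace that kernel by real ones.

*Step 1: the extra kernel.* Let $\mathcal C\subset\mathbb R^{N+1}$ be the convex hull of the points
$$(a_s,0),\qquad(f_i,0),\qquad(f_i,-1/\sigma),\qquad(\hat a,\sigma)/\theta .$$
For $\eta_0>0$, let $E(\eta_0)$ be the minimum of $\sum_k\eta_ka_k^2+\eta_0\tau^2$ over $(a,\tau)\in\mathcal C$. This function is continuous. By (b), it lies between two positive constants. We may therefore choose $\eta_0=E(\eta_0)$.

Let $(a,\tau)$ be a minimizer for this $\eta_0$, and put $w=\eta\circ a/\eta_0$. Then $\tau\le\sigma$ and $\langle a,w\rangle=1-\tau^2>0$. First-order optimality gives $\langle a',w\rangle+\tau\tau'\ge1$ for all $(a',\tau')\in\mathcal C$. With $\tau_+=\max(\tau,0)$, it follows that
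$$\langle a_s,w\rangle\ge1,\qquad\langle f_i,w\rangle\ge1+\tau_+/\sigma,\qquad\langle\hat a,w\rangle\ge\theta-\sigma\tau. \tag{9}$$
The following convex conditions hold at each generator of $\mathcal C$, and hence at $(a,\tau)$:
$$\langle a,w_s\rangle\ge1,\qquad a_j\ge\tfrac18(1+\tau_+/\sigma)\ \ (j\in\mathcal G),\qquad\langle a,\hat w\rangle\ge\theta-\sigma\tau. \tag{10}$$
If $\tau\le0$, then $a_{t+1}=a$ and $w_{t+1}=w/\langle a,w\rangle$ preserve (a)–(d). Assume from now on that $\tau>0$.

*Step 2: removing the extra kernel.* In each of $\mathcal I$ and $\mathcal G$, call an index $k$ *usable* if $a_kw_k\le4/n$ and $v_k\ge1/(2n)$, where $v$ is the corresponding probability vector. At most $n/4$ indices violate the first condition. By (d),
$$\sum_k\big(nv_k-1-\ln(nv_k)\big)\le n/25 .$$
These terms are non-negative, and they exceed $0.19$ when the second condition fails. So each of the two sets has at least $n/2$ usable indices.

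Consider the vector $\mathbf 1$ together with the products $a'\circ w'$, where $a'\in\{a,\hat a,a_1,\dots,a_t\}$ and $w'\in\{w,\hat w,w_1,\dots,w_t\}$, omitting the products $a_s\circ w_{s'}$. These are $4t+5\le5T$ vectors, and $5TM<n/2$. Apply Lemma 4.1 to their restrictions to the usable indices of $\mathcal I$, and again for $\mathcal G$. Extending by zeros gives vectors $\xi^{\mathcal I}$ and $\xi^{\mathcal G}$. Put
$$\xi=\xi^{\mathcal I}+\xi^{\mathcal G},\qquad\lambda=\frac{256\,n\sigma\tau}{M^2}\le\frac{\tau\sqrt n}{4M}\le\frac\tau{2\sigma}\le\frac12,$$
and define
$$a^+=a\circ(\mathbf 1+\lambda\xi),\quad w^+=w\circ(\mathbf 1+\lambda\xi),\quad\hat w^+=\hat w\circ(\mathbf 1+\xi^{\mathcal G}/2),\quad\hat a^+=\hat a\circ(\mathbf 1+\xi^{\mathcal I}/2).$$
By orthogonality, these changes preserve all pairings with the earlier $a_s$ and $w_s$. In pairings among the new vectors, the terms linear in $\xi$ vanish.

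For (a), the vector $w^+$ is a positive multiple of $\eta\circ a^+$, and
$$0<\langle a^+,w^+\rangle=1-\tau^2+\lambda^2\sum_ka_kw_k\xi_k^2\le1-\tau^2+\frac{16\lambda^2M^2}n\le1 .$$

For (b), every entry of $a$ and $w$ is multiplied by at least $1-\lambda$. Since $(1-\lambda)(1+\tau/\sigma)\ge1$, the middle inequalities of (9) and (10) suffice.

For (c), the large entry of $\xi^{\mathcal G}$ is at least $M/2$, so
$$\langle a^+,\hat w^+\rangle=\langle a,\hat w\rangle+\frac\lambda2\sum_{j\in\mathcal G}a_j\hat w_j\xi_j^2\ge\theta-\sigma\tau+\frac\lambda2\cdot\frac18\cdot\frac1{2n}\cdot\frac{M^2}4\ge\theta .$$
Similarly,
$$\langle\hat a^+,w^+\rangle=\langle\hat a,w\rangle+\frac\lambda2\sum_{i\in\mathcal I}\hat a_iw_i\xi_i^2 .$$
If $\langle\hat a,w\rangle\ge\theta$, nothing more is needed. Otherwise $\|w_{\mathcal G}\|_1<2\theta\le4$, and $\langle f_i,w\rangle\ge1$ forces $w_i\ge1/8$ on $\mathcal I$. The last term is then at least $\frac\lambda2\cdot\frac1{4n}\cdot\frac18\cdot\frac{M^2}4=\sigma\tau$, which suffices by (9).

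For (d), orthogonality to $\hat a\circ\hat w$ preserves the two sums. Orthogonality to $\mathbf 1$ shows that each sum of logarithms decreases by
$$\sum_k\big(\xi_k/2-\ln(1+\xi_k/2)\big)\le M/2+M/4 .$$
Here we used $u-\ln(1+u)\le u^2$ for $|u|\le1/2$.

Thus $a_{t+1}=a^+$ and $w_{t+1}=w^+/\langle a^+,w^+\rangle$, together with $\hat w^+$ and $\hat a^+$, satisfy (a)–(d).

*Step 3: two data sets.* After $T$ calls, let $A^+$ consist of the $f_i$, the $a_s$ and $\theta\hat a$. Let $A^-$ be the same list with $\hat a/\theta$ in place of $\theta\hat a$. By (8) and (a)–(c), all answers are exact for both lists, so the wrapper gives the same output $w$ on both.

On $A^+$ the vector $\hat w/\theta$ is feasible, so success requires $\|w\|^2\le1/\theta<1$. On $A^-$ feasibility requires $\|w\|\ge\langle\hat a,w\rangle\ge\theta$. The wrapper fails on one of them. ■

The theorem also holds for finite $C\ge32$ if the wrapper keeps $\|\eta_{\mathcal G}\|_1\ge1$, as `mirrorVSKL` does. By (b), the multipliers $1/(2\sum_k\eta_ka_{s,k}^2)$ are then at most $32$, so the answers remain exact. Success on $A^+$ still requires $\|w\|\le1$. On $A^-$, such a $w$ has
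$$J(w)\ge\tfrac12\|w\|^2+64(1-\|w\|/\theta)\ge\tfrac12+32\varepsilon>\theta^3/2,$$
whereas $J^*\le J(\theta\hat w)=\theta^2/2$.

### 4.2 Randomized Wrappers

**Theorem 4.3** *Let $1\le q\le\infty$ and $\varepsilon=1$. A randomized wrapper that succeeds with probability $2/3$ on every hard-margin $\mathbf{VSKL}_q$ problem with the above grouping needs $\Omega(N^{(2q-1)/(4q-1)})$ calls. For $q=\infty$ the exponent is $1/2$.*

**Proof** Put
$$\rho=\frac1{2q},\qquad\nu=n^\rho,\qquad T=\Big\lfloor\frac{n^{(1-\rho)/(2-\rho)}}{128}\Big\rfloor,\qquad\omega=T^{\rho-1},$$
with $n$ large enough that $T\ge1$. Then
$$128\,T^2\le n\qquad\text{and}\qquad\omega n\ge1024\,\nu T. \tag{11}$$
Draw $i_1,\dots,i_T\in\mathcal I$ and $j_1,\dots,j_T\in\mathcal G$ independently and uniformly. Let $A^+$ consist of
$$f_i=16\nu e_i+\tfrac12\mathbf 1_{\mathcal G}\quad(i\in\mathcal I),\qquad a_t=\Big(1+\frac tT\Big)\mathbf 1_{\mathcal G}+\omega\Big(e_{i_t}+2\sum_{u<t}e_{i_u}\Big)+16Te_{j_t}\quad(t\le T).$$
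Let $A^-$ be the same list with the term $16Te_{j_T}$ removed from $a_T$. The solver returns the optimal multipliers of least Euclidean norm.

On $A^+$, the vector with entries $1/(16\nu)$ on $\mathcal I$, entries $1/(16T)$ at the $j_t$, and zeros elsewhere is feasible. Its norm is at most $1/8$. On $A^-$, if the $i_t$ are distinct then $\|a_T\|_*\le4$, so every feasible vector has norm at least $1/4$. In that case no output succeeds on both lists.

Say that an index $t$ *blocks* the weights $\eta$ if three conditions hold:

- $\eta_{i_t}\ge\eta_i$ for at least half of the $i\in\mathcal I$;
- $\eta_{j_t}\le\eta_j$ for at least half of the $j\in\mathcal G$;
- $j_t\notin\{j_1,\dots,j_{t-1}\}$.

We claim that if $t<T$ blocks $\eta$, then the answer on either list is determined by the $f_i$ and $a_1,\dots,a_t$.

Let $w=\tilde\eta\circ a$, with $\tilde\eta=\eta/E$, be the solution (8) for this truncated list, and let $\mu$ be the coefficient of $a_t$ in $a$. It is enough to show that $\langle a_{t'},w\rangle>1$ for all $t'>t$. This is clear if $\|w_{\mathcal G}\|_1\ge1$, so assume otherwise.

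The constraints $f_i$ then give $w_i\ge1/(32\nu)$ on $\mathcal I$. Since $\|a_{\mathcal I}\|_1\le16\nu$, some $i$ with $\eta_i\le\eta_{i_t}$ has $a_i\le32\nu/n$. Hence $\tilde\eta_{i_t}\ge n/(1024\nu^2)$. Since $a\ge1/2$ on $\mathcal G$, we also have $n\tilde\eta_{j_t}/4\le\|w_{\mathcal G}\|_1<1$. Finally, $w_{i_t}\ge\tilde\eta_{i_t}\omega\mu$ and $w_{j_t}\le\tilde\eta_{j_t}(2+16T\mu)$. Using (11),
$$\langle a_{t'}-a_t,w\rangle>\frac{\|w_{\mathcal G}\|_1}T+\omega w_{i_t}-16Tw_{j_t}\ge\tilde\eta_{j_t}\Big(\frac n{4T}-32T\Big)+\mu\Big(\frac{\omega^2n}{1024\nu^2}-\frac{1024T^2}n\Big)\ge0 .$$
The first inequality is strict because $w_{i_{t'}}>0$. This proves the claim.

Now fix the wrapper's random bits. For each call, reveal further pairs $(i_t,j_t)$ in order, until a newly revealed index blocks the call. By the claim, the weights of each call are independent of the pairs not yet revealed. Each new index therefore blocks with conditional probability at least $\frac12(\frac12-T/n)\ge1/5$.

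With at most $T/50$ calls, Markov's inequality shows that index $T$ is reached with probability at most $0.1$. The $i_t$ are distinct with probability at least $0.99$. So with probability at least $0.89$, the wrapper gives the same output on both lists and fails on one. Averaging over the random bits, its failure probability exceeds $1/3$ on some fixed data set. ■

## 5. Conclusions

Every block-norm MKL problem reduces to $\tilde O(\min\{\sqrt{N/\varepsilon},N\})$ approximately solved SVMs, and no deterministic wrapper does better on VSKL, apart from logarithmic factors. The mixture of sparse and non-sparse regularization introduced by Aflalo et al. (2011) is thus the extreme case for the wrapper approach.

These results count SVM calls only. The rule of Proposition 3.2 needs a convex program in $2N$ variables per call. Algorithm 1 also needs integrals against log-concave densities, whose cost we have not analyzed. The lower bounds use the inequality constraints of the SVM and do not cover least squares. The exact exponent for each finite $q$, and the dependence on $\varepsilon$ for randomized wrappers, remain open.

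## Appendix A.

This appendix proves Equation (6) and Lemma 3.1.

**Proof of (6)** Since $S$ contains a cube of side $\kappa$, the first term of (5) is at least $\kappa^p\sum_k(c_k+c'_k)$. On a sublevel set of the objective, the coefficients are therefore bounded above. The terms $\pi_k$ then keep them away from zero, so a minimizer exists.

For fixed $\zeta$, the value $\psi_c(\zeta)$ is a maximum of linear functions of $c$ over a compact set, with a unique maximizer. By Danskin's theorem it is differentiable in $c$, with gradient $(x_k^p,g_k^p)_{k\notin H}$ evaluated at $z(\zeta)$. This also shows that $z(\zeta)$ is measurable. The gradient is bounded, so we may differentiate under the integral. Setting the derivatives of the objective in (5) to zero gives (6). ■

**Proof of Lemma 3.1** When Algorithm 1 stops, $\pi_k\le3\Lambda\le e^\Lambda$ for all $k\notin H$. Hence $c_kc'_k\ge\beta^2/e$. By (6), the ratio $c'_k/c_k=\mathbb EX_k^p/\mathbb EG_k^p$ lies in $[\eta_k/e,\,e\eta_k]$. Together these give
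$$1/\sqrt{\eta_k}\le ec_k/\beta,\qquad\sqrt{\eta_k}\le ec'_k/\beta. \tag{12}$$

Let $\iota$ run over the coordinates $x_k$ and $g_k$ with $k\notin H$. Write $c_\iota$ for the coefficient of that coordinate and $\Delta_\iota$ for the corresponding $\Delta_k$. Take $z\in S$ with $z_H=\zeta$ and $F_c(z)\ge\psi_c(\zeta)-5$, and put
$$o_\iota=c_\iota z_\iota(\zeta),\qquad v_\iota=c_\iota|z_\iota-z_\iota(\zeta)|,\qquad V=\sum_\iota\Delta_\iota^2o_\iota,\qquad W=\sum_\iota|\Delta_\iota|v_\iota .$$

On $[\kappa,R]$, the second derivative of $t^p$ is at most $-1/(2e\Lambda t)$. First-order optimality of $z(\zeta)$ and Taylor's theorem give
$$5\ge F_c(z(\zeta))-F_c(z)\ge\frac1{4e\Lambda}\sum_\iota\frac{v_\iota^2}{o_\iota+v_\iota}.$$
By the Cauchy-Schwarz inequality and $|\Delta_\iota|\le1$, we obtain $W^2\le55\Lambda(V+W)$. Hence $W\le55\Lambda+\sqrt{55\Lambda V}$.

The quantity $V$ depends only on $\zeta$. Equation (6) gives $\mathbb Eo_\iota\le3e\Lambda^2$, and $\sum_\iota\Delta_\iota^2\le2$, so $\mathbb EV\le17\Lambda^2$. With probability at least $0.99$ we therefore have $V\le1700\Lambda^2$. In that event $W\le340\Lambda^{3/2}$ for every $z$ as above, and (12) gives
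$$|\varphi(z)-\varphi(z(\zeta))|\le3eW/\beta\le1 .$$
■
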